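**January 2027**

Claude

*Autonomous unpublished manuscript*

# A Short Convergence Proof for Multiagent Policy Iteration

**Abstract**

We consider finite-state discounted Markovian decision problems in which several agents each select one component of the control. Bertsekas has shown that policy iteration with one-agent-at-a-time improvement never increases the cost, and terminates with an agent-by-agent optimal policy. We prove this theorem, under the same assumptions and for any number of agents, from a single chain of two inequalities, read at a state where the new policy compares least favorably with the old one. The only dynamic programming fact used is the linear equation satisfied by the cost of a policy. No Bellman operators, limit arguments, matrix inverses, or separate analysis of the case of equal costs are needed. We also apply the argument to some variants of the algorithm, and show by example that the tie-breaking rule cannot be dropped.

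## 1. PROBLEM FORMULATION - DISCOUNTED MULTIAGENT PROBLEMS

We adopt the infinite horizon model of Bertsekas [Ber19], Section 4. There are $n$ states and $m$ agents. At state $x$, agent $\ell$ picks $u_\ell$ from a nonempty finite set $U_\ell(x)$. Under the joint control $u=(u_1,\ldots,u_m)$, the next state is $y$ with probability $p_{xy}(u)$, and this transition costs $g(x,u,y)$. Costs are discounted by a factor $\alpha\in(0,1)$.

A policy $\mu=(\mu_1,\ldots,\mu_m)$ assigns a joint control $\mu(x)$ to each state, so there are finitely many policies. We write $J_\mu(x)$ for the expected total discounted cost of $\mu$ from state $x$, and we define the Q-factors

$$Q_\mu(x,u)=\sum_{y=1}^n p_{xy}(u)\big(g(x,u,y)+\alpha J_\mu(y)\big).\tag{1.1}$$

Conditioning on the first transition gives the policy evaluation equation

$$J_\mu(x)=Q_\mu\big(x,\mu(x)\big),\qquad x=1,\ldots,n.\tag{1.2}$$

### 1.1. The Agent-by-Agent Policy Iteration Algorithm

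Standard policy iteration (PI for short) minimizes $Q_\mu(x,u)$ over all joint controls. The algorithm of [Ber19] instead makes one pass of coordinate descent on $Q_\mu(x,\cdot)$, starting from $\mu(x)$.

> **Agent-by-Agent PI Algorithm:** Given $\mu=\mu^k$, choose at every state $x$, successively for $\ell=1,\ldots,m$,
> $$\tilde\mu_\ell(x)\in\arg\min_{u_\ell\in U_\ell(x)}Q_\mu\big(x,\tilde\mu_1(x),\ldots,\tilde\mu_{\ell-1}(x),u_\ell,\mu_{\ell+1}(x),\ldots,\mu_m(x)\big),\tag{1.3}$$
> and set $\mu^{k+1}=\tilde\mu$.
>
> *Tie-breaking rule:* Whenever $\mu_\ell(x)$ is among the minimizers, it is the one chosen.

A policy $\mu$ is called *agent-by-agent optimal* if for all $x$ and $\ell$,

$$\mu_\ell(x)\in\arg\min_{u_\ell\in U_\ell(x)}Q_\mu\big(x,\mu_1(x),\ldots,\mu_{\ell-1}(x),u_\ell,\mu_{\ell+1}(x),\ldots,\mu_m(x)\big).\tag{1.4}$$

The main result of [Ber19] (Prop. 4.1 there) asserts that the costs $J_{\mu^k}(x)$ are nonincreasing in $k$, and that the algorithm terminates with a policy of this kind.

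### 1.2. Earlier Lines of Proof

The proof in [Ber19] is written out for two agents. It uses the Bellman operator $T_{\tilde\mu}$ of the new policy, and has three stages:

(a) The agents' minimizations are chained to obtain $T_{\tilde\mu}J_\mu\le J_\mu$.

(b) The monotonicity of $T_{\tilde\mu}$ is applied inductively to show that $T_{\tilde\mu}^tJ_\mu$ is nonincreasing in $t$. The contraction property identifies the limit as $J_{\tilde\mu}$, so that $J_{\tilde\mu}\le J_\mu$.

(c) Once two successive cost functions agree, the chain in (a) is revisited with equalities, and the two policies are shown to agree one component after another.

A similar monotone iteration is used for multiagent value iteration in [Ber20], and for rollout with reordered agents in [EPL22]. The closest argument to ours is the one for on-line PI in [Ber21], Props. 2.1 and 2.2. It obtains termination from a strict cost decrease at the state where the control changes, an idea that goes back to Howard [How60]. Transferred to the present setting, this idea removes stage (c), but leaves stage (b) in place. The classical alternative to (b) solves for the cost difference by means of the matrix $(I-\alpha P_{\tilde\mu})^{-1}$, where $P_{\tilde\mu}$ is the transition matrix of $\tilde\mu$, and shows that this inverse is nonnegative by a series expansion (see [Put94], Section 6.4).

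We keep Howard's idea, and replace stage (b) by the inspection of one state. This device is also old: it is the discrete maximum principle for diagonally dominant linear systems, and it has been used, for example, by Singh and Yee [SiY94] to bound the loss of greedy policies. Our contribution is the observation that, in combination, the two ideas reduce the entire multiagent theorem to one relation.

## 2. CONVERGENCE OF AGENT-BY-AGENT POLICY ITERATION

The following proposition is Prop. 4.1 of [Ber19], with the addition of a strict inequality.

> **Proposition 2.1: (Cost Improvement and Finite Termination)** Let $\{\mu^k\}$ be generated by the agent-by-agent PI algorithm with its tie-breaking rule, from any initial policy. Then
> $$J_{\mu^{k+1}}(x)\le J_{\mu^k}(x),\qquad\text{for all }x\text{ and }k,\tag{2.1}$$
> with strict inequality whenever $\mu^{k+1}(x)\ne\mu^k(x)$. Moreover, $\mu^{k+1}=\mu^k$ for all sufficiently large $k$, and every $\mu^k$ with $\mu^{k+1}=\mu^k$ is agent-by-agent optimal.

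**Proof:** Write $\mu=\mu^k$, $\tilde\mu=\mu^{k+1}$, and $c=\max_y\big(J_{\tilde\mu}(y)-J_\mu(y)\big)$. For every state $x$,

$$J_{\tilde\mu}(x)=Q_{\tilde\mu}\big(x,\tilde\mu(x)\big)\le Q_\mu\big(x,\tilde\mu(x)\big)+\alpha c\le Q_\mu\big(x,\mu(x)\big)+\alpha c=J_\mu(x)+\alpha c,\tag{2.2}$$

where:

(1) The two equalities are Eq. (1.2).

(2) The first inequality comes from inserting $J_{\tilde\mu}(y)\le J_\mu(y)+c$ in Eq. (1.1).

(3) The second inequality holds, and is strict if $\tilde\mu(x)\ne\mu(x)$, because by Eq. (1.3) and the tie-breaking rule, each agent in turn either leaves the joint control unchanged or strictly lowers $Q_\mu(x,\cdot)$.

At a state that attains the maximum defining $c$, Eq. (2.2) reads $c\le\alpha c$, so $c\le0$. Hence Eq. (2.2) gives Eq. (2.1), with strict inequality wherever the control changes. Thus $\sum_xJ_{\mu^k}(x)$ decreases strictly at each change of policy. Since this sum has finitely many possible values, there are only finitely many changes. Finally, when $\tilde\mu=\mu$, Eq. (1.3) is the same as Eq. (1.4). **Q.E.D.**

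The tie-breaking rule is used only for the strictness in item (3). Without it, Eq. (2.1) still holds, so the cost functions $J_{\mu^k}$ are eventually constant. A remark preceding Prop. 4.1 of [Ber19] states that their final value is then the cost function of some agent-by-agent optimal policy. The next example shows that this remark, which is not part of that proposition, fails with three agents. The example is a discrete analog of Powell's cycling examples for coordinate descent [Pow73].

**Example 2.1 (Failure Without the Tie-Breaking Rule)**

Let there be one state and three agents, each with controls $\{0,1\}$. The stage cost $g(u)$ is 0 if $u_1=u_2=u_3$, and is 1 otherwise. Since $Q_\mu(x,u)=g(u)+\alpha J_\mu(x)$, comparing Q-factors amounts to comparing stage costs. If the three components are not all equal, the dissenting agent can lower the stage cost to 0. Hence the only agent-by-agent optimal policies are $(0,0,0)$ and $(1,1,1)$, and both have cost 0.

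Start from $\mu^0=(0,1,0)$, and let each agent switch its component when it faces a tie. The first two iterations, displayed one agent at a time, are

$$(0,1,0)\to(1,1,0)\to(1,0,0)\to(1,0,1)=\mu^1,$$

$$(1,0,1)\to(0,0,1)\to(0,1,1)\to(0,1,0)=\mu^2.$$

At each arrow both options of the acting agent have stage cost 1, so Eq. (1.3) is satisfied. Since $\mu^2=\mu^0$, the algorithm cycles, with $J_{\mu^k}(x)=1/(1-\alpha)$ for all $k$. No agent-by-agent optimal policy has this cost.

## 3. VARIANTS AND EXTENSIONS

The relation (2.2) also covers several related results that are given or indicated in [Ber19]. None of them is needed for Prop. 2.1.

(a) *Variable order and inexact minimization.* Let each agent have one turn per state and iteration, in an order that may depend on both. In place of Eq. (1.3), let the agent move to any component that strictly lowers the Q-factor of the current joint control, keeping its component only if there is none. Item (3) remains true, so cost improvement and finite termination follow as before. If $\tilde\mu=\mu$, then at each $x$ every agent has faced the joint control $\mu(x)$ and found no improvement, which is Eq. (1.4).

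(b) *Abstract contractive models.* As in [Ber20], replace Eq. (1.1) by $Q_\mu(x,u)=H(x,u,J_\mu)$, where $H$ is monotonically nondecreasing in its last argument. Assume that for each $\mu$, the mapping $J\mapsto H(\cdot,\mu(\cdot),J)$ is a contraction of modulus $\alpha$ in the norm $\max_x|J(x)|/v(x)$, where $v>0$, and let $J_\mu$ be its fixed point. Take $c$ to be the least nonnegative number with $J_{\tilde\mu}\le J_\mu+cv$. Then

$$Q_{\tilde\mu}\big(x,\tilde\mu(x)\big)\le H\big(x,\tilde\mu(x),J_\mu+cv\big)\le Q_\mu\big(x,\tilde\mu(x)\big)+\alpha c\,v(x),$$

so Eq. (2.2) holds with $\alpha c\,v(x)$ in place of $\alpha c$. The minimality of $c$ gives $c\le\alpha c$, so $c=0$, and the rest of the proof is unchanged.

(c) *Finite horizon rollout.* Consider an $N$-stage problem with system $x_{k+1}=f_k(x_k,u_k,w_k)$, stage costs $g_k$, terminal cost $g_N$, and a possibly infinite state space. A base policy $\pi=\{\mu_0,\ldots,\mu_{N-1}\}$, with subscripts now denoting stages, has costs-to-go $J_{k,\pi}$ and Q-factors

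$$Q_{k,\pi}(x,u)=E\Big\{g_k(x,u,w_k)+J_{k+1,\pi}\big(f_k(x,u,w_k)\big)\Big\}.$$

The multiagent rollout policy $\tilde\pi$ is obtained by applying the pass (1.3) to $Q_{k,\pi}(x,\cdot)$, starting from $\mu_k(x)$, with ties broken arbitrarily. No agent raises the Q-factor, so $J_{k+1,\tilde\pi}\le J_{k+1,\pi}$ implies

$$J_{k,\tilde\pi}(x)=Q_{k,\tilde\pi}\big(x,\tilde\mu_k(x)\big)\le Q_{k,\pi}\big(x,\tilde\mu_k(x)\big)\le Q_{k,\pi}\big(x,\mu_k(x)\big)=J_{k,\pi}(x).$$

Since $J_{N,\tilde\pi}=J_{N,\pi}=g_N$, we obtain $J_{k,\tilde\pi}\le J_{k,\pi}$ for all $k$. This is Prop. 2.1 of [Ber19]. Here the induction is the one of that paper, written for any number of agents.

## 4. CONCLUDING REMARKS

We have derived the convergence of agent-by-agent PI from two facts. An agent changes its control only to lower a Q-factor, and a cost increase of at most $c$ at the next state raises a Q-factor by at most $\alpha c$. The multiagent structure enters only through the first fact and through the meaning of a policy that the algorithm leaves unchanged. This is why the number and the order of the agents play no role in the proof.

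Like the original proof, ours bounds the number of iterations only by the number of policies. It also does not imply that the final policy is overall optimal, which is false in general (see [Ber19], Example 4.1).
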